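# Two-Jump Gaps in Hierarchies of Algorithmic Information for Digital Twinning and Signal Processing

Claude

*Autonomous unpublished manuscript*

*Abstract*— We determine how much algorithmic information separates two levels of the hierarchies that Böck, Boche, and Fitzek introduced for digital twinning. In this setting, a *digital twin* is a program that approximates a signal in a prescribed norm. For fractional Wiener spaces and $\ell^p$-spaces, those authors showed that programs for a weaker norm reveal fewer properties and cannot be translated into programs for a stronger one. We consider any two effective Banach spaces $\mathbb X,\mathbb Y$ that are continuously included in a third, all with a common generating sequence, and prove a dichotomy for the elements computable in both. If $\mathbb Y\subseteq\mathbb X$, translating $\mathbb Y$-programs into $\mathbb X$-programs requires no oracle. Otherwise, an oracle permits translation if and only if it computes the *second* Turing jump. In that case, a single property that is semi-decidable from $\mathbb X$-programs already requires the second jump when $\mathbb Y$-programs are given. Moreover, the worst-case growth in program size is the busy-beaver function of the second jump, up to a constant shift of its argument. For power-weighted sequence spaces, we determine the information order explicitly and show that any two distinct comparable levels enclose a copy of the power set of $\mathbb N$.

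## I. INTRODUCTION

In *digital twinning*, decisions about a physical system are based on the analysis of a machine-readable replica. Guarantees for such decisions are limited by what an algorithm can extract from the replica, and two formats may differ in this respect even if each determines the system uniquely. For bandlimited signals, this was shown in [2].

Böck, Boche, and Fitzek [1] formalized the phenomenon by two quasiorders on representation methods. One compares translatability, and the other compares the properties that can be deduced. Their main result [1, Theorem 1] states that, for rational $0\le\tau<\omega$, programs for the fractional Wiener space $\mathbb A^\tau$ carry strictly less information than programs for $\mathbb A^\omega$ in both senses. They state an analogue for $\ell^p$-spaces [1, Theorem 3]. The argument encodes an undecidable recursively enumerable set into a norm threshold, which gives a lower bound of one Turing jump. The general results on unbounded operators, namely the First Main Theorem of Pour-El and Richards [3] and its uniform version [4, Theorem 6.21], likewise give one jump.

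We show that the gap is exactly *two* jumps, in both quasiorders. This holds for every *effective couple* of Banach spaces (Definition 3) in which translation does not follow from an inclusion (Theorem 1). We then measure the gap in bits (Theorem 2). For the hierarchies of [1], we show that the second jump disappears if the functions of borderline smoothness or decay are excluded (Theorem 3). Finally, we determine which partial orders embed between two levels of these hierarchies in the deducibility order (Theorem 4).

Three known ideas enter the main proof.

- Encoding an enumeration by a series of vectors that are large in one norm and small in another is the device of [3].
- Using a program as a complexity bound, in order to semi-decide an infinite conjunction, goes back to Friedberg [5]. We follow the form given by Hoyrup and Rojas [6, Theorem 4.2].
- Forcing every index of an object to be so large that a limit value can be read off at that position is due to Brattka [7, Theorem 15].

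The closest counterpart of our lower bound for translation is [7, Corollary 17], which classifies the problem of finding a Gödel number for a sequence given as a limit. Here, the hard instances must be computable in two given norms, and the decoded value must be a property of the element itself. The construction is also related to the classical $\Sigma^0_3$-completeness proofs [8, Chapter IV] and to work on index sets in analysis [9]. The recursion-theoretic study of size gaps between description systems goes back at least to [10].

### A. Notation and Conventions

We write $g:\mathcal A\supseteq\to\mathcal B$ for a partial function and $D(g)$ for its domain. Recursive functions are partial unless we call them total. We fix an admissible enumeration $(\varphi_e)_{e\in\mathbb N}$ of the recursive functions and a recursive pairing bijection $\langle\cdot,\cdot\rangle$ with first projection $\mathbf f$. We abbreviate "recursively enumerable" by "r.e."

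A function is *$Z$-recursive* if it is computable with oracle $Z\subseteq\mathbb N$. The halting problem is $\emptyset^{(1)}=\emptyset'$, and its jump is $\emptyset^{(2)}=\emptyset''$. Standard facts of recursion theory are taken from [8].

## II. MOTIVATION: MEASURING A LOSS OF INFORMATION

A *numbering* of a countable set $\mathcal D$ is a surjection $\mathsf N:\mathbb N\supseteq\to\mathcal D$, and $n$ is called a *realizer* of $\mathsf N(n)$. For $\mathcal D'\subseteq\mathcal D$, we denote by $\mathsf N|\mathcal D'$ the restriction of $\mathsf N$ to the realizers of elements of $\mathcal D'$.

In the integrity framework of [1], each safety condition determines a set $\mathcal S$ of twins on which an optimal monitor should halt. Suppose, for instance, that the twin's error is at most $\epsilon$ and that the physical signal's norm must stay below $r$. Then the monitor should clear the system exactly if the twin's norm is below $r-\epsilon$.

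We therefore identify properties with sets. A property $\mathcal S$ is *$Z$-deducible from* $\mathsf N$ if some $Z$-recursive $g$ satisfies
$$\forall n\in D(\mathsf N).\quad n\in D(g)\iff \mathsf N(n)\in\mathcal S .$$
As is customary [6], nothing is required of $g$ outside $D(\mathsf N)$. We read the notion of implementation in [1] in the same way.

Let $\mathsf N,\mathsf N'$ be numberings of the same set. A *translator from $\mathsf N'$ to $\mathsf N$* is a partial function $g$ with $\mathsf N(g(n))=\mathsf N'(n)$ for all $n\in D(\mathsf N')$. We write

- $\mathsf N\preceq^Z_{\mathrm T}\mathsf N'$ if there is a $Z$-recursive translator from $\mathsf N'$ to $\mathsf N$;
- $\mathsf N\preceq^Z_{\mu}\mathsf N'$ if every property that is $Z$-deducible from $\mathsf N$ is $Z$-deducible from $\mathsf N'$.

The first relation implies the second by composition. For $Z=\emptyset$, we omit $Z$ and obtain the quasiorders of [1]. We write $\simeq_{\mathrm T}$ if $\preceq_{\mathrm T}$ holds in both directions.

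A strict inequality says that information is lost, but not how much. This leads to our question.

> **Information Gap.** *If one representation method is weaker than another, which oracles make up for the difference, and how much longer must the stronger representations be?*

**Definition 1** (Cost). *Let $j\in\{1,2\}$. Passing from $\mathsf N'$ to $\mathsf N$* costs exactly $j$ jumps *if*

- *there is a $\emptyset^{(j)}$-recursive translator from $\mathsf N'$ to $\mathsf N$, and*
- *there is a property, called a* witness, *that is deducible from $\mathsf N$ without an oracle, but is $Z$-deducible from $\mathsf N'$ only if $Z$ computes $\emptyset^{(j)}$.*

In this case, every oracle $Z$ satisfies
$$\mathsf N\preceq^Z_{\mathrm T}\mathsf N'\iff \mathsf N\preceq^Z_{\mu}\mathsf N'\iff Z\text{ computes }\emptyset^{(j)}.\tag{1}$$

## III. BACKGROUND: EFFECTIVE COUPLES AND TURING JUMPS

We first specify the spaces and their numberings.

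**Definition 2** ($\mathbb X_\mu$ and $\mathsf N_{\mathbb X}$). *Let $\mathbb X$ be a real Banach space with a* generating sequence, *i.e., a sequence with dense linear span. Let $\mathbb V=\{v_l\mid l\in\mathbb N\}$ be the set of finite rational combinations of the generators, where $l$ encodes the coefficients. We call $\mathbb X$* effective *if $(\|v_l\|_{\mathbb X})_{l\in\mathbb N}$ is a computable sequence of real numbers. We set $\mathsf N_{\mathbb X}(e)=f$ if $\varphi_e$ is total and*
$$\forall n\in\mathbb N.\quad \|f-v_{\varphi_e(n)}\|_{\mathbb X}\le 2^{-n},$$
*and then call $e$ an* $\mathbb X$-realizer *of $f$. The range of $\mathsf N_{\mathbb X}$ is $\mathbb X_\mu$. A sequence is* $\mathbb X_\mu$-computable *if it has the form $(\mathsf N_{\mathbb X}(r(n)))_{n\in\mathbb N}$ with $r$ total recursive.*

**Definition 3** (Effective couple). *Two effective Banach spaces $\mathbb X,\mathbb Y$ form an* effective couple *if both are continuously included in an effective Banach space $\mathbb B$ and all three have the same generating sequence. We then define*
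$$\mathcal D_1:=\mathbb V,\qquad \mathcal D_2:=\mathbb X_\mu\cap\mathbb Y_\mu .$$

If $\mathbb X$ is continuously included in $\mathbb Y$, we may take $\mathbb B=\mathbb Y$. The generators need not form a Schauder basis. For example, the periodic $\mathcal C^1$-functions and the continuous periodic functions form an effective couple generated by the trigonometric system.

We will need the following standard normal form for computations relative to $\emptyset'$ and $\emptyset''$.

**Lemma 1.** *There is a computable double sequence $(y_{i,s})_{i,s\in\mathbb N}\subset\mathbb N$ with the following property. Let $y_i^*:=\liminf_{s\to\infty}y_{i,s}$. For $j\in\{1,2\}$ and every $\emptyset^{(j)}$-recursive $\psi:\mathbb N\supseteq\to\mathbb N$, there is a total recursive $h$ such that, for all $n$ and $i=h(n)$:*

- *if $n\in D(\psi)$, then $y_i^*<\infty$ and $\mathbf f(y_i^*)=\psi(n)$;*
- *if $j=1$ and $n\in D(\psi)$, then $(y_{i,s})_{s\in\mathbb N}$ is eventually constant;*
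- *if $j=2$ and $n\notin D(\psi)$, then $y^*_i=\infty$.*

*Proof.* For $i=2\langle a,n\rangle$, run the $a$th oracle machine on input $n$ for $s$ steps, using the part of $\emptyset'$ enumerated by stage $s$. Set $y_{i,s}:=\langle k,0\rangle$ if it outputs $k$, and $y_{i,s}:=0$ otherwise. A halting computation makes finitely many queries, so this settles $j=1$.

Now let $i=2\langle a,n\rangle+1$. The relation "the $a$th machine with oracle $\emptyset''$ outputs $k$ on input $n$" is $\Sigma^0_3$. Infinitude of r.e. sets is $\Pi^0_2$-complete. Hence, there are uniformly r.e. sets $W_{a,n,z}$ such that the relation holds if and only if $W_{a,n,\langle k,b\rangle}$ is infinite for some $b$.

Enumerate these sets so that each receives at most one new element per stage. Let $y_{i,s}$ be the least $z\le s$ for which $W_{a,n,z}$ receives a new element at stage $s$, or $s$ if there is no such $z$. Then $y_i^*$ is the least $z$ for which $W_{a,n,z}$ is infinite, or $\infty$ if there is none. This settles $j=2$. □

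## IV. THE ALGORITHMIC-INFORMATION GAP OF EFFECTIVE COUPLES

Our main theorem consists of a dichotomy and the completeness statement on which it rests.

**Theorem 1.** *Let $(\mathbb X,\mathbb Y)$ be an effective couple.*

1) *If $\mathbb Y\subseteq\mathbb X$, then $\mathbb Y_\mu\subseteq\mathbb X_\mu$ and $\mathsf N_{\mathbb X}|\mathcal D_2\preceq_{\mathrm T}\mathsf N_{\mathbb Y}|\mathcal D_2$.*
2) *If $\mathbb Y\not\subseteq\mathbb X$, there are properties $\mathcal S_0,\mathcal S_1,\ldots\subseteq\mathbb X_\mu$, deducible from $\mathsf N_{\mathbb X}$ uniformly in the index, such that the following holds. For $j\in\{1,2\}$ and every $\emptyset^{(j)}$-recursive $\psi$, there is a $\mathbb Y_\mu$-computable sequence $(x_n)_{n\in\mathbb N}\subset\mathbb X$ with*
$$x_n\in\mathcal D_j\quad\text{and}\quad\{k\mid x_n\in\mathcal S_k\}=\{\psi(n)\}\qquad\text{for all }n\in D(\psi).$$
*If $j=2$, then also $x_n\notin\mathbb X_\mu$ for all $n\notin D(\psi)$.*
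3) *If $\mathbb Y\not\subseteq\mathbb X$ and $j\in\{1,2\}$, passing from $\mathsf N_{\mathbb Y}|\mathcal D_j$ to $\mathsf N_{\mathbb X}|\mathcal D_j$ costs exactly $j$ jumps. In both cases, $\mathcal S_1$ is a witness.*

*Consequently, each of $\mathsf N_{\mathbb X}|\mathcal D_2\preceq_{\mathrm T}\mathsf N_{\mathbb Y}|\mathcal D_2$ and $\mathsf N_{\mathbb X}|\mathcal D_2\preceq_{\mu}\mathsf N_{\mathbb Y}|\mathcal D_2$ is equivalent to $\mathbb Y\subseteq\mathbb X$.*

*Proof (Theorem 1).*

*Statement 1.* The inclusion $\mathbb Y\to\mathbb X$ has a closed graph, since both spaces are continuously included in $\mathbb B$. Thus, $\|\cdot\|_{\mathbb X}\le2^c\|\cdot\|_{\mathbb Y}$ on $\mathbb Y$ for some $c\in\mathbb N$. If $d$ is a $\mathbb Y$-realizer of $f$, then any index of $n\mapsto\varphi_d(n+c)$ is an $\mathbb X$-realizer of $f$. We can compute such an index from $d$.

*Statement 2.* We proceed in five steps.

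**Step 1: Preparations.** Suppose $\|v\|_{\mathbb X}\le c\|v\|_{\mathbb Y}$ for some $c$ and all $v\in\mathbb V$. Every $f\in\mathbb Y$ is the $\mathbb Y$-limit of a sequence in $\mathbb V$. This sequence would also converge in $\mathbb X$, and the two limits would agree in $\mathbb B$. This contradicts $\mathbb Y\not\subseteq\mathbb X$. After rational rescaling, we therefore obtain, for every $s\in\mathbb N$, some $u_s\in\mathbb V$ with
$$1<\|u_s\|_{\mathbb X}<2,\qquad \|u_s\|_{\mathbb Y}<2^{-s}.\tag{2}$$
These conditions are r.e., so we can compute an index of such a $u_s$ from $s$.

For $m\in\mathbb N$, define
$$\kappa(m):=2(m+1)^2+2,\qquad\rho_m:=2^{1-\kappa(m)}=\tfrac12\,4^{-(m+1)^2}.$$
Whenever $\varphi_e(\kappa(m))$ is defined, set $z_{m,e}:=v_{\varphi_e(\kappa(m))}$. Let
$$\mathcal G_m:=\{f\in\mathbb X\mid \exists e\le m.\ z_{m,e}\text{ is defined and }\|f-z_{m,e}\|_{\mathbb X}<\rho_m\}.$$
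By Definition 2,
$$\mathsf N_{\mathbb X}(e)\in\mathcal G_m\qquad\text{for all }e\in D(\mathsf N_{\mathbb X})\text{ and }m\ge e.\tag{3}$$

With $(y_{i,s})$ from Lemma 1, define, for $s\ge m$,
$$o_i(m,s):=\min\{m,y_{i,m},\ldots,y_{i,s}\},\qquad o_i(m):=\lim_{s\to\infty}o_i(m,s).$$
The value $o_i(m,s)$ is non-increasing in $s$. Its limit $o_i(m)=\min\{m,\inf_{s\ge m}y_{i,s}\}$ is non-decreasing in $m$ and tends to $y_i^*$.

**Step 2: The construction.** For each $i$, we construct a sequence $(f_{i,s})_{s\in\mathbb N}\subset\mathbb V$, starting from $f_{i,0}:=8i\,u_0$. We call the $2m+1$ integers $\lambda$ with $m^2\le\lambda<(m+1)^2$ the *slots of level $m$*. Each $i$ has its own copy of the slots. At stage $s$, we apply the following rules for every $m<s$.

- **(R1)** If $o_i(m,s)<o_i(m,s-1)$, use the slot $m^2+o_i(m,s)$.
- **(R2)** If $o_i(m,s)\ne o_i(m+1,s)$, consider every $e\le m$ such that the slot $m^2+m+e$ is unused and $\varphi_e(\kappa(m))$ halts within $s$ steps. Compute a rational upper bound for $\|f_{i,s}-z_{m,e}\|_{\mathbb X}$ with error at most $2^{-s}$. If this bound is less than $\rho_m$, use the slot.

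Rule (R1) concerns the first $m$ slots of level $m$, and (R2) concerns the remaining ones. No slot is used twice. We end stage $s$ by setting
$$f_{i,s+1}:=f_{i,s}+\Big(\sum_{\lambda\text{ used at stage }s}4^{-\lambda}\Big)u_s .$$

By (2) and $\sum_\lambda4^{-\lambda}=4/3$, the resulting series converges absolutely in both $\mathbb X$ and $\mathbb Y$. The two limits agree in $\mathbb B$, and we denote them by $f_i$. We have
$$\|f_i-f_{i,s+1}\|_{\mathbb Y}\le\tfrac43\,2^{-s-1}\le2^{-s}.$$
The construction is uniform in $i$, so $(f_i)_{i\in\mathbb N}$ is $\mathbb Y_\mu$-computable. Moreover, $f_i$ and all $f_{i,s}$ lie within $\mathbb X$-distance $8/3$ of $8i\,u_0$. Hence,
$$\|f_i-f_{i',s}\|_{\mathbb X}>1\qquad\text{for all }i'\ne i\text{ and all }s.\tag{4}$$

In Steps 3 and 4, we fix $i$ and omit it from the notation.

**Step 3: What an $\mathbb X$-approximation reveals.** Suppose some slot of level at most $m$ is used at a stage $\ge s$. Let $\lambda_0$ be the least slot used at any stage $\ge s$, so that $\lambda_0\le(m+1)^2-1$. By (2) and the triangle inequality,
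$$\|f-f_s\|_{\mathbb X}\ge4^{-\lambda_0}-2\sum_{\lambda>\lambda_0}4^{-\lambda}=\tfrac13\,4^{-\lambda_0}>2\rho_m.\tag{5}$$
If no slot of level at most $m$ is used at a stage $\ge s$, we instead have
$$\|f-f_s\|_{\mathbb X}\le2\sum_{\lambda\ge(m+1)^2}4^{-\lambda}=\tfrac83\,4^{-(m+1)^2}\le2^{-m}.\tag{6}$$

We draw two conclusions. The first is
$$\big(s>m\ \text{ and }\ \|f-f_s\|_{\mathbb X}<\rho_m\big)\ \Longrightarrow\ o(m,s)=o(m).\tag{7}$$
Indeed, a later decrease of $o(m,\cdot)$ would trigger (R1) and contradict (5). The second is
$$o(m)\ne o(m+1)\ \Longrightarrow\ f\notin\mathcal G_m.\tag{8}$$
To prove it, assume $o(m)\ne o(m+1)$ and $\|f-z_{m,e}\|_{\mathbb X}<\rho_m$ for some $e\le m$. At all sufficiently large stages $s$, we have $o(m,s)\ne o(m+1,s)$, and $\varphi_e(\kappa(m))$ has halted. Since $f_s\to f$ in $\mathbb X$, the test in (R2) would succeed at all sufficiently large stages as well. Thus, the slot $m^2+m+e$ is used at some stage $s$. At that stage, $\|f_s-z_{m,e}\|_{\mathbb X}<\rho_m$, and therefore $\|f-f_s\|_{\mathbb X}<2\rho_m$. This contradicts (5).

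**Step 4: When $f$ belongs to $\mathbb X_\mu$ or $\mathbb V$.** If $y^*=\infty$, then $o(m)\ne o(m+1)$ for infinitely many $m$. By (8) and (3), we obtain $f\notin\mathbb X_\mu$.

Let $y^*<\infty$, and fix $m_0$ such that $o(m)=y^*$ for all $m\ge m_0$. Fix a stage $t_0$ after which none of the finitely many slots of level below $m_0$ is used. For $m\ge m_0$, search for a stage $t(m)>m$ with
$$o(m,t(m))=o(m+1,t(m))=y^*.$$
The search terminates, and both values remain equal to $y^*$ afterwards. Hence, neither rule uses a slot of level $m$ after stage $t(m)$. By (6), we have $\|f-f_s\|_{\mathbb X}\le2^{-m}$ for
$$s=1+\max\{t_0,t(m_0),\ldots,t(m)\}.$$
Given the three constants $y^*,m_0,t_0$, this stage is computable from $m$. Thus, $f\in\mathbb X_\mu$.

Finally, suppose $y_s=y^*$ for all $s\ge s_0$. For $m\ge\max\{s_0,y^*\}$, we then have $o(m,s)=y^*$ for all $s\ge m$. No slot of such a level is ever used, so $f\in\mathbb V$.

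**Step 5: The properties.** Let $\mathcal U_{k,m}$ be the union of the open $\mathbb X$-balls of radius $\rho_m$ around the points $f_{i,s}$, taken over all $i\in\mathbb N$ and $s>m$ with $\mathbf f(o_i(m,s))=k$. Define
$$\mathcal S_k:=\mathbb X_\mu\cap\bigcup_{m\in\mathbb N}\Big(\mathcal U_{k,m}\cap\bigcap_{m'\ge m}\mathcal G_{m'}\Big).$$
The sets $\mathcal U_{k,m}$ and $\mathcal G_m$ are unions of uniformly r.e. families of open balls with centers in $\mathbb V$ and rational radii. They are therefore uniformly deducible from $\mathsf N_{\mathbb X}$. If $x=\mathsf N_{\mathbb X}(e)$, then (3) gives
$$x\in\mathcal S_k\iff\exists m.\ \Big(x\in\mathcal U_{k,m}\ \text{ and }\ x\in\mathcal G_{m'}\text{ for all }m'\text{ with }m\le m'<e\Big).$$
The conjunction on the right is finite. Thus, the properties $\mathcal S_k$ are uniformly deducible from $\mathsf N_{\mathbb X}$.

We claim that, whenever $y_i^*<\infty$,
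$$f_i\in\mathcal S_k\iff k=\mathbf f(y_i^*).\tag{9}$$

First, let $k=\mathbf f(y^*_i)$. By Step 4, $f_i$ has an $\mathbb X$-realizer $e$. Choose $m\ge e$ with $o_i(m)=y_i^*$. For large $s$, we have $o_i(m,s)=y_i^*$ and $\|f_i-f_{i,s}\|_{\mathbb X}<\rho_m$. Hence, $f_i\in\mathcal U_{k,m}$, and (3) yields $f_i\in\mathcal S_k$.

Conversely, let $f_i\in\mathcal U_{k,m}\cap\bigcap_{m'\ge m}\mathcal G_{m'}$. By (8), the sequence $(o_i(m'))_{m'\ge m}$ is constant, so $o_i(m)=y_i^*$. By the definition of $\mathcal U_{k,m}$, there are $i'$ and $s>m$ with $\|f_i-f_{i',s}\|_{\mathbb X}<\rho_m$ and $\mathbf f(o_{i'}(m,s))=k$. Now (4) forces $i'=i$, and (7) gives $o_i(m,s)=o_i(m)=y_i^*$. This proves (9).

Given $\psi$, take $h$ from Lemma 1 and set $x_n:=f_{h(n)}$. Step 4 and (9) yield Statement 2.

*Statement 3.* Suppose $\mathcal S_1$ is $Z$-deducible from $\mathsf N_{\mathbb Y}|\mathcal D_j$. Apply Statement 2 to the indicator functions of $\emptyset^{(j)}$ and of its complement. Both sets turn out to be r.e. relative to $Z$, so $Z$ computes $\emptyset^{(j)}$.

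It remains to construct the translators. Let $d$ be a $\mathbb Y$-realizer of $f\in\mathcal D_j$. For $j=1$, the $\Pi^0_1$-condition
$$\forall n.\quad\|v_l-v_{\varphi_d(n)}\|_{\mathbb Y}\le2^{-n}$$
holds exactly if $v_l=f$. Using $\emptyset'$, we find such an $l$ and output an index of the constant function with value $l$.

For $j=2$, let $L\in\mathbb N$ bound the norms of both inclusions into $\mathbb B$. Consider the condition that $\varphi_e$ is total and that, for all $n,n'$,
$$\|v_{\varphi_e(n)}-v_{\varphi_e(n')}\|_{\mathbb X}\le2^{-n}+2^{-n'},\qquad\|v_{\varphi_e(n)}-v_{\varphi_d(n)}\|_{\mathbb B}\le L\,2^{1-n}.$$
By completeness of $\mathbb X$, totality and the first inequality say that $e\in D(\mathsf N_{\mathbb X})$. The second inequality then says that $\mathsf N_{\mathbb X}(e)=f$. The condition is $\Pi^0_2$, so $\emptyset''$ finds the least such $e$. □

Theorem 1 also excludes translation by trial and error on $\mathcal D_2$ when $\mathbb Y\not\subseteq\mathbb X$. Suppose an algorithm turned each $\mathbb Y$-realizer of an element $f\in\mathcal D_2$ into an infinite sequence of guesses, all but finitely many of which are $\mathbb X$-realizers of $f$. Then $f\in\mathcal S_1$ would hold exactly if the procedure for $\mathcal S_1$ halts on infinitely many terms of this sequence. By Statement 2, the set $\emptyset''$ would be $\Pi^0_2$, which is false.

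We next measure the gap in bits. We identify binary strings with natural numbers. Let $\mathrm K$ denote plain Kolmogorov complexity [11], and let $\mathrm K^{(j)}$ be its relativization to $\emptyset^{(j)}$, defined by an optimal oracle machine $\mathsf U_j$. We use the following standard facts.

- $\mathrm K$ is unbounded and $\emptyset'$-recursive, and $\mathrm K(\pi)\le|\pi|+O(1)$ for strings $\pi$.
- $\mathrm K(g(n))\le\mathrm K(n)+O(1)$ for recursive $g$.
- $\mathrm K^{(j)}(g(n))\le\mathrm K(n)+O(1)$ for $\emptyset^{(j)}$-recursive $g$.

**Definition 4** ($\Gamma$ and $\mathrm{BB}$). *Let $\mathrm K_{\mathbb X}(f):=\min\{\mathrm K(e)\mid\mathsf N_{\mathbb X}(e)=f\}$, and define $\mathrm K_{\mathbb Y}$ likewise. For non-empty $\mathcal D\subseteq\mathcal D_2$ and sufficiently large $n$, set*
$$\Gamma_{\mathcal D}(n):=\max\{\mathrm K_{\mathbb X}(f)\mid f\in\mathcal D,\ \mathrm K_{\mathbb Y}(f)\le n\},\qquad\mathrm{BB}_j(n):=\max\{k\mid\mathrm K^{(j)}(k)\le n\}.$$

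Thus, $\Gamma_{\mathcal D}(n)$ is the number of bits needed in the worst case to rewrite an $n$-bit twin for the norm of $\mathbb X$. No algorithm for the rewriting is required. The *busy-beaver function* $\mathrm{BB}_j$ eventually exceeds every total $\emptyset^{(j)}$-recursive function.

**Theorem 2.** *Let $(\mathbb X,\mathbb Y)$ be an effective couple with $\mathbb Y\not\subseteq\mathbb X$, let $j\in\{1,2\}$, and let $\mathcal D=\mathcal D_j$. There is $c\in\mathbb N$ such that, for all sufficiently large $n$,*
$$\mathrm{BB}_j(n-c)\le\Gamma_{\mathcal D}(n)\le\mathrm{BB}_j(n+c).$$
*The same holds for every $\mathcal D$ with $\mathcal D_j\subseteq\mathcal D\subseteq\mathcal D_2$ that admits a $\emptyset^{(j)}$-recursive translator from $\mathsf N_{\mathbb Y}|\mathcal D$ to $\mathsf N_{\mathbb X}|\mathcal D$.*

*Proof (Theorem 2).* By Theorem 1, the second assertion includes the first.

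*Upper bound.* Let $g$ be the translator, and let $d$ be a $\mathbb Y$-realizer of $f\in\mathcal D$ with $\mathrm K(d)\le n$. The function $\mathrm K\circ g$ is $\emptyset^{(j)}$-recursive, so $\mathrm K^{(j)}(\mathrm K(g(d)))\le n+c_0$ for a constant $c_0$. Hence,
$$\mathrm K_{\mathbb X}(f)\le\mathrm K(g(d))\le\mathrm{BB}_j(n+c_0).$$

*Lower bound.* On input $e$, run the procedures for all $\mathcal S_k$ in parallel, and let $\delta(e)$ be the index $k$ of the first one seen to halt. Since $\delta$ is recursive, there is $c_1$ with $\mathrm K(\delta(e))\le\mathrm K(e)+c_1$ for all $e\in D(\delta)$. The function
$$\psi(\pi):=\min\{z\mid\mathrm K(z)\ge\mathsf U_j(\pi)+c_1\},\qquad\pi\in D(\mathsf U_j),$$
is $\emptyset^{(j)}$-recursive. Let $(x_\pi)$ be the corresponding sequence from Statement 2 of Theorem 1. As it is $\mathbb Y_\mu$-computable, we have $\mathrm K_{\mathbb Y}(x_\pi)\le|\pi|+c_2$ for a constant $c_2$.

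For $\pi\in D(\mathsf U_j)$, we have $x_\pi\in\mathcal D$, and every $\mathbb X$-realizer $e$ of $x_\pi$ satisfies $\delta(e)=\psi(\pi)$. Therefore,
$$\mathrm K_{\mathbb X}(x_\pi)\ge\mathrm K(\psi(\pi))-c_1\ge\mathsf U_j(\pi).$$
Choosing $\pi$ with $|\pi|\le n-c_2$ and $\mathsf U_j(\pi)=\mathrm{BB}_j(n-c_2)$ gives $\Gamma_{\mathcal D}(n)\ge\mathrm{BB}_j(n-c_2)$. Since $\mathrm{BB}_j$ is non-decreasing, we may take $c=\max\{c_0,c_2\}$. □

## V. THE ALGORITHMIC-INFORMATION ORDER OF WEIGHTED SEQUENCE SPACES

We now return to the two hierarchies of [1], which are lines in a single two-parameter family. As in [1], $\ell^\infty$ denotes the space of sequences tending to zero.

**Definition 5** ($\mathbb L^{p,\omega}$). *For $p\in\mathbb Q_{\ge1}\cup\{\infty\}$ and $\omega\in\mathbb Q_{\ge0}$, let $\mathbb L^{p,\omega}$ consist of all $f:\mathbb N\to\mathbb C$ with $((k+1)^\omega f(k))_{k\in\mathbb N}\in\ell^p$. The norm of $f$ is the $\ell^p$-norm of this sequence. The generators are the unit sequences and their multiples by the imaginary unit.*

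Any two of these spaces form an effective couple with $\mathbb B=\ell^\infty$. We have $\ell^p=\mathbb L^{p,0}$. Through the Fourier coefficients, and up to equivalence of norms, $\mathbb A^\omega$ is the subspace of $\mathbb L^{1,\omega}$ on which $f(0)$ is real. Omitting the corresponding generator affects none of the arguments below, so they apply to pairs of Wiener spaces as well. In that case, $\mathbb V$ consists of the rational trigonometric polynomials.

Let $R_Mf$ be $f$ with all entries $f(k)$, $k<M$, replaced by zero. A *tail modulus* of $f$ in $\mathbb X$ is a total function $\nu$ with $\|R_{\nu(n)}f\|_{\mathbb X}\le2^{-n}$ for all $n$.

The realizers in [1] amount to programs for the entries and for a tail modulus. They can be translated to and from those of Definition 2. In one direction, we truncate and round. In the other, an approximation $v\in\mathbb V$ with $\|f-v\|_{\mathbb X}\le2^{-n}$ determines every entry up to $2^{-n}$, and $\|R_Mf\|_{\mathbb X}\le2^{-n}$ whenever $R_Mv=0$. Our results therefore apply to the numberings of [1].

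Recall the fractional degrees of smoothness and decay from [1]:
$$\Omega(f)=\sup\Big\{\sigma\in\mathbb Q_{\ge0}\ \Big|\ \sum_k(k+1)^\sigma|f(k)|<\infty\Big\},\qquad\Psi(f)=\inf\Big\{\sigma\in\mathbb Q_{\ge1}\ \Big|\ \sum_k|f(k)|^\sigma<\infty\Big\}.$$

**Theorem 3.** *All finite parameters below are rational.*

1) *Let $\mathbb X=\mathbb L^{p,\omega}$ and $\mathbb Y=\mathbb L^{q,\tau}$. If*
$$(q\le p\ \text{ and }\ \tau\ge\omega)\qquad\text{or}\qquad(q>p\ \text{ and }\ \tau-\omega>1/p-1/q),\tag{10}$$
*then $\mathsf N_{\mathbb X}|\mathcal D_2\preceq_{\mathrm T}\mathsf N_{\mathbb Y}|\mathcal D_2$. Otherwise, passing from $\mathsf N_{\mathbb Y}|\mathcal D_2$ to $\mathsf N_{\mathbb X}|\mathcal D_2$ costs exactly two jumps. In particular, each strict step in Theorems 1 and 3 of [1] costs exactly two jumps.*
2) *Consider either*
   - *$\mathbb X=\mathbb A^\omega$, $\mathbb Y=\mathbb A^\tau$, and $\mathcal D=\{f\in\mathbb Y_\mu\mid\Omega(f)>\omega\}$, where $0\le\tau<\omega$, or*
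   - *$\mathbb X=\ell^p$, $\mathbb Y=\ell^q$, and $\mathcal D=\{f\in\mathbb Y_\mu\mid\Psi(f)<p\}$, where $1<p<q\le\infty$.*

   *Then $\mathcal D\subseteq\mathbb X_\mu$, and passing from $\mathsf N_{\mathbb Y}|\mathcal D$ to $\mathsf N_{\mathbb X}|\mathcal D$ costs exactly one jump. Theorem 2 applies to $\mathcal D$ with $j=1$.*

*Proof (Theorem 3).*

*Statement 1.* We have $\mathbb Y\subseteq\mathbb X$ exactly if multiplication by $((k+1)^{\omega-\tau})_{k\in\mathbb N}$ maps $\ell^q$ into $\ell^p$. For $q\le p$, this means that the multiplier is bounded. For $q>p$, by Hölder's inequality and its converse, it means that the multiplier lies in $\ell^r$ with $1/r=1/p-1/q$. These are the two cases of (10), and Theorem 1 applies.

*Statement 2.* We use the tail estimates that underlie Statement 1 of [1, Theorems 1 and 3]. Let a $\mathbb Y$-realizer of $f\in\mathcal D$ be given.

In the first case, search for a rational $\sigma>\omega$ and $b\in\mathbb N$ with $\sum_k(k+1)^\sigma|f(k)|\le b$. Such a pair exists. The condition is $\Pi^0_1$, since it bounds all partial sums, so $\emptyset'$ finds one. The estimate
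$$\sum_{k\ge M}(k+1)^\omega|f(k)|\le b\,(M+1)^{\omega-\sigma}$$
then yields a program for a tail modulus in $\mathbb X$.

In the second case, $\emptyset'$ finds a rational $\sigma\in[1,p)$ and $b\in\mathbb N$ with $\sum_k|f(k)|^\sigma\le b$. The estimate
$$\sum_{k\ge M}|f(k)|^p\le b\,\|R_Mf\|_{\mathbb Y}^{\,p-\sigma}$$
converts the given tail modulus in $\mathbb Y$ into one in $\mathbb X$.

Thus, $\mathcal D\subseteq\mathbb X_\mu$, and there is a $\emptyset'$-recursive translator. Since $\mathbb V\subseteq\mathcal D$, the property $\mathcal S_1$ from Theorem 1 is a witness. □

For the Wiener spaces, removing the functions with $\Omega(f)=\omega$ therefore lowers the cost from two jumps to one.

Norm thresholds cannot reveal the second jump in these spaces. Indeed, $\|f\|_{\mathbb X}<r$ holds exactly if some rational $r'<r$ bounds the norms of all truncations of $f$. For rational $r$, this condition is $\Sigma^0_2$ and hence $\emptyset'$-deducible from $\mathsf N_{\mathbb Y}|\mathcal D_2$. A different witness from the one used in [1] is thus necessary.

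The hierarchies of [1] are countable chains. Our last theorem describes which orders occur between any two of their levels.

**Theorem 4.** *Let $\mathbb X\subsetneq\mathbb Y$ be two spaces from Definition 5, or two Wiener spaces of rational order.*

1) *There are numberings $(\mathsf N_A)_{A\subseteq\mathbb N}$ of $\mathbb X_\mu$ with $\mathsf N_\emptyset\simeq_{\mathrm T}\mathsf N_{\mathbb Y}|\mathbb X_\mu$ and $\mathsf N_{\mathbb N}\simeq_{\mathrm T}\mathsf N_{\mathbb X}$ such that:*
   - *if $A\subseteq B$, then $\mathsf N_A\preceq_{\mathrm T}\mathsf N_B$;*
   - *if $A\not\subseteq B$, passing from $\mathsf N_B$ to $\mathsf N_A$ costs exactly two jumps.*
2) *A partial order embeds into the $\preceq_\mu$-interval between $\mathsf N_{\mathbb Y}|\mathbb X_\mu$ and $\mathsf N_{\mathbb X}$ if and only if it embeds into $(\mathcal P(\mathbb N),\subseteq)$.*

*Proof (Theorem 4).*

*Statement 1.* The progressions $I_a:=\{2^a(2l+1)-1\mid l\in\mathbb N\}$, $a\in\mathbb N$, partition $\mathbb N$. Let $P_Af$ be $f$ with all entries outside $\bigcup_{a\in A}I_a$ replaced by zero. Set $\mathsf N_A(\langle d,e\rangle):=f$ if $\mathsf N_{\mathbb Y}(d)=f\in\mathbb X_\mu$ and $\varphi_e$ is a tail modulus of $P_Af$ in $\mathbb X$.

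Replacing entries by zero does not increase the norm. Hence, each $\mathsf N_A$ is onto $\mathbb X_\mu$, and the identity translates from $\mathsf N_B$ to $\mathsf N_A$ whenever $A\subseteq B$. The claims on $\mathsf N_\emptyset$ and $\mathsf N_{\mathbb N}$ follow from the description of realizers by tail moduli. For arbitrary $A$ and $B$, Theorem 1 gives a $\emptyset''$-recursive translator along
$$\mathsf N_B\to\mathsf N_\emptyset\to\mathsf N_{\mathbb N}\to\mathsf N_A.$$

It remains to find a witness. For a recursive set $C\subseteq\mathbb N$, define
$$\mathbb X_C:=\{f\in\mathbb Y\mid P_Cf\in\mathbb X\},\qquad\|f\|_{\mathbb X_C}:=\|f\|_{\mathbb Y}+\|P_Cf\|_{\mathbb X}.$$
This is an effective Banach space with the same generators, and it is continuously included in $\mathbb Y$. By the truncation argument above, an $\mathbb X_C$-realizer of $f$ can be translated to and from a $\mathbb Y$-realizer together with a program for a tail modulus of $P_Cf$ in $\mathbb X$. Thus, $\mathsf N_C\simeq_{\mathrm T}\mathsf N_{\mathbb X_C}|\mathbb X_\mu$.

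Let $a\in A\setminus B$, and put $A_0:=\{a\}$ and $B_0:=\mathbb N\setminus\{a\}$. Since $f=P_{A_0}f+P_{B_0}f$, the elements computable in both spaces of the effective couple $(\mathbb X_{A_0},\mathbb X_{B_0})$ are exactly those of $\mathbb X_\mu$.

To see that $\mathbb X_{B_0}\not\subseteq\mathbb X_{A_0}$, choose $f\in\mathbb Y\setminus\mathbb X$. Move its $l$th entry to position $2^a(2l+1)-1$ for every $l$, and fill the other positions with zeros. Since
$$2^a\le\frac{2^a(2l+1)}{l+1}\le2^{a+1},$$
the new sequence again lies in $\mathbb Y\setminus\mathbb X$. It is supported in $I_a$, so it lies in $\mathbb X_{B_0}\setminus\mathbb X_{A_0}$.

Theorem 1 now provides a property that is deducible from $\mathsf N_{A_0}$ and is $Z$-deducible from $\mathsf N_{B_0}$ only if $Z$ computes $\emptyset''$. As $\mathsf N_{A_0}\preceq_{\mathrm T}\mathsf N_A$ and $\mathsf N_B\preceq_{\mathrm T}\mathsf N_{B_0}$, it is the required witness.

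*Statement 2.* By Statement 1, the map $A\mapsto\mathsf N_A$ embeds $\mathcal P(\mathbb N)$ into the interval. Conversely, assign to each numbering in the interval the family of subsets of $\mathbb X_\mu$ deducible from it. This assignment preserves and reflects $\preceq_\mu$. Its values are subfamilies of the countable family of subsets deducible from $\mathsf N_{\mathbb X}$. □

In particular, each such interval contains a copy of the real line and of every countable partial order.

## VI. CONCLUSION

We asked how much information is lost when a digital twin is specified in a weaker norm. For an effective couple, and on the elements computable in both of its spaces, there are only two possibilities. Either translation requires no oracle, or it requires exactly the second Turing jump. In the latter case, a single property already exhibits the whole gap, and the worst-case growth in program size is given by the corresponding busy-beaver function.

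For the hierarchies of [1], neither the cost nor the busy-beaver growth diminishes as the two smoothness or decay parameters approach each other. A smoothness margin of unknown size removes one of the two jumps. The estimates in the proof of Theorem 3 show how to remove the other: the twin should store the margin together with a bound on the corresponding norm.

The witness $\mathcal S_1$ is obtained by diagonalization. We do not know whether a safety condition that arises naturally in control or signal processing also requires both jumps.
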